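\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\sign}{\operatorname{sign}}
\title{One Coordinate for the Whole Run:\\
A Short Proof of Initialization-Dependent Learning Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a network learns in stages, we expect each stage to need its own approximation. However, the stages behind training-time double descent of replica discrepancy can be analyzed together. Luo and Dong proved that two-layer linear networks with a vanishingly weak input direction all trace one learning curve, each with a time shift computed from its initial weights. Their proof joins four regimes through three successive limits. We give a short proof with no matching step. The formula for the time shift, evaluated at the current weak weight, defines a coordinate that obeys one approximate scalar equation from a fixed time onward. Convexity of the loss makes this equation nonexpansive on a logarithmic scale. A single integration then gives the full phase limit, with error $O(a\log(1/a))$ in the weak-input scale $a$.
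\end{abstract}

\section{Introduction}
Two networks that have come to agree might be expected to stay in agreement. However, Luo and Dong \cite{luo} observed that replicas differing only in initialization can align, separate, and align again. Their main theorem explains this pattern in a two-layer linear network with one strong input direction and one weak direction of scale $a$. As $a\to0$, all replicas learn the weak direction along the same orbit, and initialization survives only as an explicit phase.

The difficulty is that the weak coefficient grows from order $a$ to order one, so small early errors can shift the phase. The original proof \cite[Appendix~E]{luo}, which is the only one we know, divides this growth into regimes. It treats a fast layer of length $O(\log(1/a))$, an inner limit up to a large weight $R$, an overlap up to a small coefficient $d$, and an outer limit. It joins them through crossing times and sends $a\to0$, $R\to\infty$, and $d\to0$ in turn.

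We replace this construction by a change of variable. The phase is defined through an amplitude $\beta(w_0)$, where $w_0$ is the initial weak weight. We follow $z=a\beta(w)$ as the weight $w$ moves. This quantity is always positive and stays within $O(a)$ of the weak coefficient. Its logarithmic growth rate is already that of the limiting orbit, even while $w$ is small or negative.

This note makes three contributions.
\begin{itemize}
\item \textbf{Bounds without stopping times.} One sublevel set of the loss controls the trajectory for all time. It also gives convergence at fixed $a$ in a few lines.
\item \textbf{A phase limit without matching.} One scalar comparison replaces the inner, overlap, and outer analyses, their crossing times, and both auxiliary limits.
\item \textbf{An error bound.} The comparison adds the rate $O(a\log(1/a))$ to the original qualitative statement.
\end{itemize}
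The proof uses calculus and smooth dependence of an ordinary differential equation on a parameter over a fixed time interval. It assumes no result from \cite{luo}.

\section{Related work}
\paragraph{The phase theorem.}
The model, the limiting orbit, and the phase formula are due to Luo and Dong \cite{luo}. We also reuse three of their observations. The sum and difference of the strong factors solve the case $a=0$, the strong direction is contracting, and a loss below its value at the origin excludes a zero output weight. They use the last fact at the end, to rule out critical points. We use it at the start, to obtain global bounds. Our main new step is to treat their amplitude as a coordinate along the trajectory.

\paragraph{Staged learning and layer balance.}
Delays of logarithmic length are familiar in linear networks with small initialization \cite{saxe,martin}, including under anisotropic inputs \cite{watanabe}. Kumar and Haupt \cite{kumar} obtain time-shifted limiting paths for homogeneous networks leaving the origin. Layer imbalance is conserved by gradient flow \cite{du}, and combining it with a loss margin to bound weights from below is a standard route to convergence \cite{arora,min}. We apply this device to get bounds that are uniform in the input scale.

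\paragraph{Singular perturbations and time shifts.}
Escape from an unstable equilibrium turns early randomness into a time shift in population models \cite{barbour}. Linearizing coordinates are a classical tool for such escape problems, used for example in \cite{bakhtin}. Contraction estimates give explicit error bounds in two-time-scale systems \cite{delvecchio}, and Gerbelot and Mourrat \cite{gerbelot} justify matched-asymptotic predictions for wide two-layer networks. Our argument combines the linearization and contraction ideas. The coordinate that linearizes early weak learning turns out to describe its saturation as well.

\section{Learning phases in a single coordinate}\label{sec:model}
We recall the setting of \cite{luo}, check that the orbit and the phase are well defined, and state the theorem. We write $v,w$ for the weights called $v_1,v_2$ there, $t$ for training time, and $\xi$ for shifted slow time.

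\subsection{The two-layer model}
Fix $0<c<\rho<1/2$, and put $\bar q=1-\rho$ and $q_{\pm1}=\bar q\pm c\in(0,1)$. The weights $\theta=(u,v,w)$ determine the strong and weak coefficients $s=uv$ and $m=auw$. The training loss is
\[
 \cL(s,m)=\tfrac12\sum_{r=\pm1}\big[\log(1+e^{s+rm})-q_r(s+rm)\big].
\]
It has a positive definite Hessian and compact convex sublevel sets. Its only critical point is the minimizer $(s_*,m_*)$, given by $s_*\pm m_*=\logit q_{\pm1}$. With $\sigma(x)=1/(1+e^{-x})$, the residuals are
\[
 A=-\cL_s=\bar q-\tfrac12[\sigma(s+m)+\sigma(s-m)],\qquad
 B=-\cL_m=c-\tfrac12[\sigma(s+m)-\sigma(s-m)].
\]
Gradient flow on the three weights reads
\begin{equation}\label{eq:flow}
 \dot u=vA+awB,\qquad \dot v=uA,\qquad \dot w=auB.
\end{equation}
Solutions exist for all time because $A$ and $B$ are bounded. Differentiation shows that $D=u^2-v^2-w^2$ is constant.

\subsection{The common orbit}
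Let $s^*(m)$ be the unique root of $A(\cdot,m)$. It is smooth in $m$, and $s_0:=s^*(0)=\logit\bar q>0$. Define
\[
 F(m)=B(s^*(m),m)=-\frac{\dd}{\dd m}\min_s\cL(s,m),
\]
which is written $c-H(m)$ in \cite{luo}. The partial minimum is strictly convex, so \emph{$F$ is strictly decreasing}, with $F(0)=c$ and $F(m_*)=0$. The limiting orbit is the solution of
\begin{equation}\label{eq:orbit}
 M'=2MF(M),\qquad \lim_{\xi\to-\infty}e^{-2c\xi}M(\xi)=1.
\end{equation}
Separating variables gives $2c\xi=\log M+\int_0^M(c/F(x)-1)\,\dd x/x$. The integrand is positive, bounded near $0$, and not integrable at $m_*$. Hence $M$ increases from $0$ to $m_*$ on $\mathbb R$, and
\begin{equation}\label{eq:tail}
 \log M(\xi)=2c\xi+O(e^{2c\xi})\qquad(\xi\to-\infty).
\end{equation}

\subsection{The amplitude as a coordinate}
For $x\in\mathbb R$, define $\Gamma(x)>0$ and $\beta(x)$ by
\begin{equation}\label{eq:gamma}
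 \Gamma(x)^2-\frac{s_0^2}{\Gamma(x)^2}=D+x^2,\qquad
 \beta(x)=\lim_{R\to\infty}R^2\exp\Big[-2\int_x^R\frac{\dd y}{\Gamma(y)}\Big].
\end{equation}
Since $\Gamma\ge\Gamma(0)>0$, we have $\Gamma(y)^2=y^2+O(1)$, and so $1/y-1/\Gamma(y)=O(y^{-3})$ as $y\to+\infty$. The limit therefore exists and is positive. For $x>0$ it equals $x^2\exp[2\int_x^\infty(1/y-1/\Gamma(y))\,\dd y]$. Consequently
\begin{equation}\label{eq:beta}
 (\log\beta)'=2/\Gamma,\qquad
 \beta(x)=x^2+O(1)\quad\text{on every half-line }x\ge x_0.
\end{equation}
For an initialization with $u(0)+v(0)\ne0$, the phase $\chi$ and the common delay $\tau_a$ are given by
\[
 w_0=\sign\big(u(0)+v(0)\big)\,w(0),\qquad
 \chi=\frac{\log\beta(w_0)}{2c},\qquad
 \tau_a=\frac{\log(1/a)}{2c}.
\]

\paragraph{Why one coordinate suffices.}
For $z=a\beta(w)$, equations \eqref{eq:flow} and \eqref{eq:beta} give the exact identity
\begin{equation}\label{eq:exact}
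 \frac{\dd}{\dd t}\log z=2a\,\frac{u}{\Gamma(w)}\,B.
\end{equation}
We will show that $u/\Gamma(w)\approx1$ throughout weak learning. Early on, this holds because $s$ is near $s_0$. Later, it holds because $u$ is large, and one inequality covers both cases. Since also $B\approx F(m)$ and $m\approx z$, identity \eqref{eq:exact} is a small perturbation of \eqref{eq:orbit} in slow time $at$.

\begin{theorem}[Theorem 1 of \cite{luo}, with a rate]\label{thm:main}
Let $u(0)+v(0)\ne0$ and put $Z(t)=M(at-\tau_a+\chi)$. There are $a_0,T,C,\lambda>0$, depending only on $\rho$, $c$, and $\theta(0)$, such that gradient flow satisfies
\begin{equation}\label{eq:main}
 |m(t)-Z(t)|+|s(t)-s^*(Z(t))|\le C\,(a+a^2t+e^{-\lambda t})
 \qquad(0<a<a_0,\ t\ge T).
\end{equation}
In particular, for replicas $j$ with independent standard Gaussian weights, almost surely as $a\to0$,
\begin{equation}\label{eq:limit}
 m_{j,a}\big((\tau_a+\xi)/a\big)\to M(\xi+\chi_j),\qquad
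 s_{j,a}\big((\tau_a+\xi)/a\big)\to s^*\big(M(\xi+\chi_j)\big),
\end{equation}
uniformly for $\xi$ in compact intervals, with error $O(a\log(1/a))$. Moreover, for each fixed $0<a<a_0$, we have $(s,m)\to(s_*,m_*)$ as $t\to\infty$.
\end{theorem}

Appendix~\ref{sec:proof} contains the proof. The discrepancy pattern follows from the theorem as in \cite{luo}. For two replicas with logits $\zeta_{jr}=s_j+rm_j$, $j\in\{0,1\}$, the symmetric KL averaged over the two input groups is
\[
 S_a(t)=\tfrac14\sum_{r=\pm1}(\zeta_{0r}-\zeta_{1r})\big[\sigma(\zeta_{0r})-\sigma(\zeta_{1r})\big].
\]

\begin{corollary}[Corollary 1 of \cite{luo}]\label{cor:three}
Given $\delta\in(0,1)$ and $\epsilon>0$, one can choose nonrandom $\xi_1<\xi_2=0<\xi_3$ and $g_0,a_1>0$ with the following property. Put $S_a^{[i]}=S_a((\tau_a+\xi_i)/a)$. For each $0<a<a_1$, two independent Gaussian replicas satisfy
\[
 S_a(0)>S_a^{[1]},\qquad S_a^{[2]}-S_a^{[1]}\ge g_0,\qquad S_a^{[3]}<\min(\epsilon,g_0)
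\]
with probability at least $1-\delta$. Almost surely, $\lim_{t\to\infty}S_a(t)=0$ for all sufficiently small $a$.
\end{corollary}

\section{Discussion and Conclusion}
The inner and outer descriptions of weak learning become one equation in the coordinate $a\beta(w)$. The phase is then simply the initial condition of that equation. Because the reduced loss is convex, relative errors accumulate without being amplified. A forcing error of order $a$, acting for a slow time of order $\log(1/a)$, gives the stated rate.

The argument also covers the full-batch gradient descent extension in \cite{luo} (Appendix~\ref{sec:gd}). We do not treat their separate proposition on separable data, whose loss has unbounded sublevel sets, and we do not claim that the logarithm in the rate is necessary.

\section*{LLM Usage Statement}
A language model developed the proofs and wrote this note. No claim relies on numerical computation.

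\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
Appendix~\ref{sec:proof} proves Theorem~\ref{thm:main} in full. Appendix~\ref{sec:ext} derives the corollary and the gradient descent extension, neither of which is needed for the theorem.

\section{Proof of the phase theorem}\label{sec:proof}
The symmetry $\theta\mapsto-\theta$ of \eqref{eq:flow} preserves $s$, $m$, $D$, and $w_0$. We may therefore assume $u(0)+v(0)>0$, so that $w(0)=w_0$. Throughout, $a\le1$ is small, and implied constants depend on neither $a$ nor $t$.

\subsection{Global bounds from one sublevel set}\label{sec:bounds}
At $a=0$, the weight $w$ is constant and $u\pm v=(u(0)\pm v(0))e^{\pm I}$, where $I=\int_0^tA$. Thus $s=\frac14[(u+v)^2-(u-v)^2]$ is a strictly increasing function of $I$ that takes every positive value. The scalar equation $\dot I=\bar q-\sigma(s)$ then forces $s\to s_0$.

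Choose $\ell$ with $\cL(s_0,0)<\ell<\cL(0,0)$, and a time $T>0$ at which this solution has $s>0$ and $\cL<\ell$. There $u>0$, since both $uv$ and $u+v$ are positive. By smooth dependence on $a$ over $[0,T]$, for all small $a$,
\begin{equation}\label{eq:entry}
 u(T)>0,\qquad \cL(s(T),m(T))<\ell,\qquad w(T)=w_0+O(a).
\end{equation}

From now on $a>0$ and $t\ge T$. The loss decreases, so $(s,m)$ stays in the compact convex set $\Omega=\{\cL\le\ell\}$, which omits the origin. Hence
\begin{equation}\label{eq:barrier}
 u^2(u^2-D)=s^2+m^2/a^2\ge\operatorname{dist}(0,\Omega)^2>0,
\end{equation}
and by continuity $u\ge\kappa$ for a constant $\kappa>0$. The weight $w$ is bounded below, because $w\le0$ implies $m\le0$, $B\ge c$, and $\dot w>0$.

Next, $u^2-w^2=D+s^2/u^2=O(1)$. It follows that $uw=w^2+O(1)$. Indeed, $uw$ lies between $u^2$ and $w^2$ when $w\ge0$, and both factors are bounded when $w<0$. Since $m=auw$ is bounded, these estimates and \eqref{eq:beta} give
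\begin{equation}\label{eq:size}
 w/u=O(1),\qquad a(u^2+w^2)=O(1),\qquad z=a\beta(w)=m+O(a).
\end{equation}

\subsection{One scalar equation}\label{sec:scalar}
By \eqref{eq:flow}, \eqref{eq:size}, and $vw=sw/u=O(1)$,
\begin{equation}\label{eq:sm}
 \begin{aligned}
 \dot s&=(u^2+v^2)A+avwB=(u^2+v^2)A+O(a),\\
 \dot m&=avwA+a^2(u^2+w^2)B=O(a).
 \end{aligned}
\end{equation}
Therefore $\dot A=-\cL_{ss}\dot s-\cL_{sm}\dot m=-\cL_{ss}\,(u^2+v^2)A+O(a)$. The damping coefficient is at least $\lambda=\kappa^2\min_\Omega\cL_{ss}>0$. An integrating factor gives $A=O(\omega)$, where
\[
 \omega=\omega(t)=a+e^{-\lambda t}.
\]
The segment from $(s,m)$ to $(s^*(m),m)$ lies in $\Omega$, and $A$ vanishes at its second end. The mean value theorem yields
\begin{equation}\label{eq:track}
 s=s^*(m)+O(\omega),\qquad B=F(m)+O(\omega)=F(z)+O(\omega).
\end{equation}

Both $u^2-s^2/u^2$ and $\Gamma(w)^2-s_0^2/\Gamma(w)^2$ equal $D+w^2$. The map $x\mapsto x-s_0^2/x$ has slope at least one on $x>0$, so
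\begin{equation}\label{eq:gain}
 |u^2-\Gamma(w)^2|\le\frac{|s^2-s_0^2|}{u^2}=O\Big(\frac{|m|+\omega}{u^2}\Big)=O(\omega).
\end{equation}
The middle step uses \eqref{eq:track} and $s^*(0)=s_0$. The last uses $m/u^2=aw/u=O(a)$. Since $\Gamma\ge\Gamma(0)>0$, we obtain $u/\Gamma(w)=1+O(\omega)$, and \eqref{eq:exact} becomes
\begin{equation}\label{eq:scalar}
 \frac{\dd}{\dd t}\log z=2aF(z)+O(a\omega)\qquad\text{for all }t\ge T.
\end{equation}

\subsection{Comparison with the orbit and convergence}\label{sec:compare}
By \eqref{eq:orbit}, $Z$ solves \eqref{eq:scalar} with no error term. By \eqref{eq:entry} and \eqref{eq:tail}, both $\log z(T)$ and $\log Z(T)$ equal $\log(a\beta(w_0))+O(a)$. Thus $E=\log z-\log Z$ satisfies
\[
 E(T)=O(a),\qquad \dot E=2a[F(z)-F(Z)]+O(a\omega).
\]
Because $F$ decreases, the bracket has sign opposite to $E$. Hence $\frac{\dd}{\dd t}|E|\le O(a\omega)$ almost everywhere, and integration gives $E=O(a+a^2t)$. Both $z$ and $Z$ are bounded, and $|z-Z|\le\max(z,Z)|E|$. Together with \eqref{eq:size} and \eqref{eq:track}, this proves \eqref{eq:main}. Gaussian weights satisfy $u(0)+v(0)\ne0$ almost surely, so substituting $t=(\tau_a+\xi)/a$ proves \eqref{eq:limit} and its rate.

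Finally, fix $a$. We have $-\dot\cL=|\dot\theta|^2\ge\kappa^2a^2(A^2+B^2)$, so $A^2+B^2$ is integrable and tends to zero along a sequence of times going to infinity. Along that sequence, $(s,m)$ tends to the only critical point $(s_*,m_*)$ in the compact set $\Omega$. The loss is monotone, so it converges to its minimum. Compactness and uniqueness of the minimizer now give $(s,m)\to(s_*,m_*)$. \qed

\section{Consequences and extensions}\label{sec:ext}
\subsection{The three-stage comparison}
We prove Corollary~\ref{cor:three} by the quantile argument of \cite{luo}. The variables $u(0)^2-v(0)^2$ and $w_0$ are independent and have densities, so $(D,w_0)$ has a joint density. For fixed $D$, the phase increases strictly with $w_0$ by \eqref{eq:beta}. Its law thus has no atoms, and $\chi_0\ne\chi_1$ almost surely.

The discrepancy is continuous in the two coefficient pairs and vanishes exactly when they coincide. Almost surely, $S_a(0)$ therefore has a limit $X>0$ as $a\to0$, since the initial strong coefficients differ. By \eqref{eq:limit}, $S_a((\tau_a+\xi)/a)$ has a limit $Y(\xi)$ with $Y(0)>0$ and $Y(\pm\infty)=0$. Choose $g_0\in(0,\epsilon)$, and then $\xi_1<0<\xi_3$, so that each of the events
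\[
 \min(X,Y(0))>2g_0,\qquad \max(Y(\xi_1),Y(\xi_3))<g_0
\]
has probability at least $1-\delta/3$. On their intersection the three required inequalities hold for all sufficiently small $a$. Fatou's lemma supplies a nonrandom $a_1$. The last assertion holds because both replicas converge to $(s_*,m_*)$. \qed

\subsection{Full-batch gradient descent}\label{sec:gd}
Let $G$ be the vector field in \eqref{eq:flow}. Gradient descent is the update $\theta^+=\theta+\eta G$, and we assign time $t=k\eta$ to its $k$th iterate.

\begin{proposition}[Discrete phases]\label{prop:gd}
For each compact set of initializations with $u(0)+v(0)\ne0$, there is $\nu>0$ such that, for $0<\eta\le\nu a$, the iterates satisfy \eqref{eq:main} with constants uniform over $\eta$ and the set. In particular, \eqref{eq:limit} holds at $k=\lfloor(\tau_a+\xi)/(\eta a)\rfloor$. For fixed $a<a_0$, the coefficients converge to $(s_*,m_*)$.
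\end{proposition}
\begin{proof}
We repeat the three steps with $\nu\le1$. One choice of $T$ and $\ell$ serves all initializations near a given one, and the later constants are controlled by $T$, $\ell$, and a bound on $|\theta(0)|$. Uniformity thus follows from a finite cover.

\emph{Bounds.} Let $D_k$ be the imbalance of the $k$th iterate, with $D=D_0$. Euler's method has error $O(\eta)$ on $[0,T+1]$. Hence \eqref{eq:entry} and $D_k=D+O(a)$ hold at the first iterate with $t\ge T$. We control the later drift by the telescoping argument of \cite{luo}. Suppose that $(s,m)\in\Omega$, $u>0$, and $|D_k-D|\le1$. Then \eqref{eq:barrier}, with $D_k$ in place of $D$ and a smaller $\kappa$, gives $\kappa\le u=O(a^{-1/2})$. Also $|\theta|^2=2u^2-D_k=O(u^2)$, so the step has length $O(\eta u)$ and $u^+>0$. The Hessian of the loss in $\theta$ is $O(1+|\theta|^2)=O(1/a)$ along the step. For small $\nu$, Taylor's formula and direct expansion give
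\begin{equation}\label{eq:descent}
 \cL-\cL^+\ge\tfrac12\eta|G|^2,\qquad
 |D_{k+1}-D_k|\le\eta^2|G|^2\le2\eta(\cL-\cL^+).
\end{equation}
Summation yields $D_{k+1}=D+O(a)$ and closes the induction. A step from $w\le0$ increases $w$. A step from $w>0$ has $w^+\ge w-O(\eta a(1+w))\ge-1$. So $w$ is bounded below, and \eqref{eq:size} follows as before.

\emph{Scalar equation.} The increments of $s$ and $m$ are $\eta$ times the expressions in \eqref{eq:sm}, plus $\eta^2A(sA+mB)$ and $\eta^2a^2B(sA+mB)$ respectively. Both extra terms are $O(\eta a)$. For small $\nu$ we have $\eta(u^2+v^2)\max_\Omega\cL_{ss}\le1$, so the mean value theorem on $\Omega$ gives $|A^+|\le(1-\lambda\eta)|A|+O(\eta a)$. Thus $A=O(\omega)$ and \eqref{eq:track} holds. The drift of $D_k$ adds only $O(a)$ to \eqref{eq:gain}, so again $u/\Gamma(w)=1+O(\omega)$. Differentiating \eqref{eq:gamma} gives $|\Gamma'(x)|\le|x|/\Gamma(x)=O(1)$. Since $w^+-w=O(\eta a\Gamma(w))$, the function $\Gamma$ varies by a factor $1+O(\eta a)$ over a step. Therefore
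\[
 \log z^+-\log z=2\int_w^{w^+}\frac{\dd x}{\Gamma(x)}=2\eta aF(z)+O(\eta a\omega).
\]

\emph{Comparison.} The sampled orbit $Z(k\eta)$ satisfies the same recursion, because $\dot Z=O(a)$. For small $a$, the map $y\mapsto y+2\eta aF(e^y)$ has slope in $[0,1]$ whenever $e^y$ is below the common bound on $z$ and $Z$. Hence $|E^+|\le|E|+O(\eta a\omega)$, and summation gives \eqref{eq:main}. Finally, \eqref{eq:descent} makes $A^2+B^2$ summable, so convergence at fixed $a$ follows as in Appendix~\ref{sec:compare}.
\end{proof}

\end{document}
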